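\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb,amsthm,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The curse for reaction-diffusion]{The Curse of Parametric Complexity for Long-Time Solution Operators of Reaction-Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural operators need exponentially many parameters to approximate a general Lipschitz operator, whereas polynomial bounds are known for many partial differential equations on a fixed time interval. We show that the structure of the equation does not by itself remove this curse. We construct a single reaction-diffusion system, with a polynomial reaction term and rational coefficients, whose map from the source term to the final state realizes every computable Lipschitz functional. The functional is selected by a constant rational initial state. The solutions are bounded and depend Lipschitz continuously on the source, uniformly in time. For one such initial state, the optimal size of a Laplacian-based neural operator of accuracy $\epsilon$ on the unit ball of $H^r$ in dimension $n\le3$ is $\exp(\Theta(\epsilon^{-n/r}))$. We also obtain an exponential lower bound for the mean error. Both bounds are unconditional. Initial-value operators behave differently: under Lipschitz stability on an invariant set they have polynomial complexity independent of the time horizon, and for cooperative systems the same holds in mean square with no stability assumption.
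\end{abstract}

\maketitle

\section{Introduction}

In many applications of reaction-diffusion systems, the object of interest is the state that remains after a long time and its dependence on the data. Long simulations are expensive, so this is also the regime in which a learned surrogate is most attractive. One would like to know how large a neural operator must be to predict that state.

For general operators the answer is discouraging. Lanthaler and Stuart \cite{LS} showed that some Lipschitz, and even $C^k$, operators require $\exp(c\epsilon^{-\gamma})$ parameters for accuracy $\epsilon$. They called this the \emph{curse of parametric complexity}. Their hard operators do not come from a partial differential equation (PDE). For PDE solution operators, polynomial bounds have been proved in one case after another. In particular, Furuya, Ozawa and Wang \cite{FOW} proved such bounds for Laplacian-based neural operators and general reaction-diffusion systems on a short time interval.

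These results suggest that a stable solution operator of a fixed PDE always escapes the curse. The equation has a short description, and a network should be able to exploit it. We show that this principle is false, already for semilinear reaction-diffusion systems on an interval. We also prove a version of it that holds at every time horizon when the input is the initial condition.

\subsection{Related work}

Exponential lower bounds for classes of operators defined by regularity are known for the number of parameters \cite{LS}, the number of bits \cite{La}, and the number of samples \cite{KLMh}; see the survey \cite{BFN}. Polynomial upper bounds for evolution equations are usually obtained by emulating a numerical scheme on a fixed time interval \cite{KLMi,FTO,FOW,CSW,Sc}. Schaeffer \cite{Sc} also proves algebraic lower bounds over classes of semilinear equations. We know of no earlier example of a fixed PDE whose solution operator is Lipschitz and requires deep neural operators of superpolynomial size.

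Our construction uses several existing ideas. Polynomial ordinary differential equations can simulate Turing machines \cite{GCB}, and one such equation can approximate any continuous signal if its real initial values are suitably chosen \cite{BP}. Lemma~\ref{lem:signals} is a variant with rational initial values, which we derive from a theorem of Mazzanti \cite{Maz,Mar}. Computational universality has been proved for other continuous systems in \cite{Tao,CMPP}, where it yields undecidable trajectory questions. Here we need an operator on a ball of a function space that is Lipschitz uniformly in time and converges. Approximation of functionals by bilinear control systems is a classical idea \cite{Su}. Obtaining an unconditional size lower bound by building an exhaustive search into a finitely described problem goes back to Stockmeyer and Meyer \cite{SM}.

For the upper bounds we use the covering argument behind exponential attractors \cite{EMZ}, and Hirsch's idea of studying monotone systems along ordered lines \cite{Hi}. Finite-dimensional long-time dynamics also motivates the architecture of \cite{XR}.

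\subsection{Contributions}

\begin{itemize}
\item \textbf{A universal reaction-diffusion system.} One polynomial system realizes every computable Lipschitz functional of its source term as a long-time limit, and its solution operator is Lipschitz uniformly in time (Theorem~\ref{thm:universal}).

\item \textbf{The curse for a fixed PDE.} For a suitable rational initial state, the limit operator has the largest possible order of parametric complexity among Lipschitz functionals. An exponential bound also holds for random inputs (Theorem~\ref{thm:curse}). The equation is specified by finitely many integers, and no complexity-theoretic conjecture is assumed.

\item \textbf{Bounds independent of the horizon.} For initial-value operators that are stable on an invariant set, the polynomial complexity found in \cite{FOW} persists for all times, although with a different exponent. For scalar and cooperative systems it persists in mean square even when several stable states coexist (Theorem~\ref{thm:initial}).
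\end{itemize}

\section{The reaction-diffusion system}

Let $\Omega\subset\R^n$ be a bounded smooth domain or the cube $(0,\pi)^n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\bar z$ for the spatial mean of $z$. Let $(\mu_j,\phi_j)_{j\ge1}$ be the Neumann eigenpairs of $-\Delta$, so that $\phi_1$ is constant and $1+\mu_j\asymp j^{2/n}$. On the cube we use normalized products of cosines, with ties ordered lexicographically. Consider
\begin{equation}\label{eq:rd}
u_t-D\Delta u+Ju=F(x,u)+a(x)e_1,\qquad \partial_\nu u|_{\partial\Omega}=0,\qquad u(0)=u_0,
\end{equation}
where $u$ takes values in $\R^m$, $e_1$ is the first coordinate vector, and $D=\operatorname{diag}(d_\ell)$ and $J=\operatorname{diag}(\lambda_\ell)$ are positive. Solutions are mild solutions that are bounded on finite time intervals.

\medskip\noindent\emph{The source as input.} Here $\Omega=(0,\pi)^n$ with $n\le3$, $D=J=I$, and $Q=F-u$ is a polynomial. The equation becomes
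\begin{equation}\label{eq:source}
u_t=\Delta u+Q(x,u)+a(x)e_1 .
\end{equation}
Since $\|e^{t\Delta}\|_{L^2\to L^\infty}\le C(1+t^{-n/4})$ is locally integrable, there is a unique local solution for each $a\in L^2(\Omega)$. With $u_0$ fixed, we set $\Gamma_T^+(a):=u(T)$. One may equally regard $a$ as the initial condition of an additional immobile species. We denote the closed unit ball of $L^2(\Omega)$ by $\cB$.

\medskip\noindent\emph{The initial condition as input.} Here $\Omega$ and $n$ are arbitrary, $a=0$, and $F$ is bounded by $M_F$ and Lipschitz with constant $L_F$, as it is after the clipping used in \cite{FOW}. Let $S(t)$ be the solution semigroup. For $U_0\ge M_F/\min_\ell\lambda_\ell$, the set
\[
\cX:=\{u:\ \max_\ell\|u_\ell\|_\infty\le U_0\}
\]
is positively invariant. Duhamel's formula and the smoothing of the heat semigroup give the standard estimates
\begin{align}
\|S(t)u\|_{H^1}&\le C\min\{t,1\}^{-1/2},\label{eq:H1}\\
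\|S(1)u-S(1)v\|_{H^1}+\|S(1)u-S(1)v\|_\infty&\le C\|u-v\|,\label{eq:smooth}
\end{align}
for $u,v\in\cX$.

\section{Neural operators and complexity theorems}

\subsection{Neural operator architectures}

Because we predict the state at one time, we use a state-to-state Laplacian-based architecture, as in the experiments of \cite{FOW}.

\begin{definition}[Neural operator]\label{def:no}
Given an input function $a$, set $U^{(0)}(x)=(a(x),x)$ and
\[
U^{(l+1)}=\operatorname{ReLU}\Bigl(W^{(l)}U^{(l)}+\sum_{j\le N}R_j^{(l)}\langle U^{(l)},\phi_j\rangle\phi_j+b^{(l)}\Bigr),\qquad 0\le l\le L,
\]
with the activation omitted for $l=L$. Here $W^{(l)}$ and $R^{(l)}_j$ are real matrices and $b^{(l)}$ is a real vector. The neural operator is $\Gamma(a)=U^{(L+1)}$. Its \emph{size} is the least integer $Z$ such that these matrices and vectors have at most $Z$ entries in total, each of modulus at most $2^Z$.
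\end{definition}

Depth, width and rank are restricted only through the size. Exponentially large weights are allowed, as in \cite{KLMh}. Since $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$, channels can be carried unchanged through a layer. Since $\phi_1$ is constant, a layer can compute spatial means.

A Lipschitz functional $G:L^2(\Omega)\to\R$ is \emph{computable} if an algorithm evaluates it, to any requested accuracy, at any finite rational combination of the $\phi_j$.

\subsection{Main results}

\begin{theorem}\label{thm:universal}
Let $\Omega=(0,\pi)^n$ with $n\le3$. There exist $m$ and a polynomial map $Q(x,u)$ with rational coefficients that have the following property. For every computable Lipschitz functional $G$ there are a constant initial state $u_0\in\Q^m$ and $C>0$ such that the solutions of \eqref{eq:source} with sources $a,a'\in\cB$ are global and satisfy
\begin{equation}\label{eq:stable}
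\sup_{T\ge0}\|\Gamma_T^+(a)\|_\infty\le C,\qquad
\sup_{T\ge0}\|\Gamma_T^+(a)-\Gamma_T^+(a')\|_\infty\le C\|a-a'\|.
\end{equation}
Moreover, as $T\to\infty$,
\begin{equation}\label{eq:limit}
\Gamma_T^+(a)\longrightarrow\Gamma_\infty^+(a):=\bigl((1-\Delta)^{-1}a,\ G(a),\ 0,\dots,0\bigr)
\end{equation}
in $L^\infty$, uniformly on compact subsets of $\cB$.
\end{theorem}

For an integer $r\ge1$, define the Sobolev ball
\[
\cK_r:=\Bigl\{a:\ \sum_j(1+\mu_j)^r\langle a,\phi_j\rangle^2\le1\Bigr\}.
\]
Let $\rho_r$ be the law of $\frac12\sum_jj^{-r}\xi_j\phi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Both $\cK_r$ and the support of $\rho_r$ are compact subsets of $\cB$.

\begin{theorem}\label{thm:curse}
Let $Q$ be as in Theorem~\ref{thm:universal}, and let $r\ge1$ be an integer. For each of the following statements there are $u_0\in\Q^m$ and $c,C>0$ such that \eqref{eq:stable} and \eqref{eq:limit} hold for some $1$-Lipschitz $G$, and the statement is true for all sufficiently small $\epsilon$.
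\begin{enumerate}
\item[(i)] The least size $Z(\epsilon)$ of a neural operator with $\sup_{a\in\cK_r}\|\Gamma(a)-\Gamma_\infty^+(a)\|\le\epsilon$ satisfies
\[
\exp(c\epsilon^{-n/r})\le Z(\epsilon)\le\exp(C\epsilon^{-n/r}).
\]
\item[(ii)] Every neural operator with $\int\|\Gamma(a)-\Gamma_\infty^+(a)\|\,d\rho_r(a)\le\epsilon$ has size at least $\exp(c\epsilon^{-1/(r+2)})$.
\end{enumerate}
\end{theorem}

By the uniform convergence in \eqref{eq:limit}, the lower bounds also hold, with a smaller $c$, for $\Gamma_T^+$ at every finite horizon $T\ge T(\epsilon)$. Long horizons are necessary: for fixed $T$, the scheme in Lemma~\ref{lem:emulate} below, with $Q$ clipped and $a$ carried as an extra channel, has polynomial size.

The next theorem concerns initial-value operators. The system is called \emph{cooperative} if $F_\ell$ is nondecreasing in $u_k$ for all $k\ne\ell$. Every scalar equation is cooperative. We write $\mathbf1=(1,\dots,1)$.

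\begin{theorem}\label{thm:initial}
Consider \eqref{eq:rd} with the initial condition as input. There is a constant $C$, depending only on $\Omega$, the system and $U_0$, such that the following hold for all $T\ge1$, $\Lambda\ge1$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\cK\subset\cX$ be positively invariant, and suppose that $S(t)$ is $\Lambda$-Lipschitz on $\cK$ in the $L^2$ norm for $0\le t\le T$. Then some neural operator of size at most $C(\Lambda/\epsilon)^C$ satisfies
\[
\sup_{u_0\in\cK}\|\Gamma(u_0)-S(T)u_0\|\le\epsilon .
\]
\item[(ii)] Let the system be cooperative. Let $\rho$ be a probability measure on $\cX$ such that, for all $\gamma\in\R$ and all bounded Borel functions $g$ on $L^2$,
\begin{equation}\label{eq:shift}
\Bigl|\int\bigl(g(u+\gamma\mathbf1)-g(u)\bigr)\,d\rho(u)\Bigr|\le\Lambda|\gamma|\sup|g| .
\end{equation}
Then some neural operator of size at most $C(\Lambda/\epsilon)^C$ satisfies
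\[
\int\|\Gamma(u_0)-S(T)u_0\|^2\,d\rho(u_0)\le\epsilon^2 .
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:shift} holds for any random field after adding $\xi\mathbf1$, with $\xi$ independent and uniform on an interval. Since $C$ does not depend on $T$, the bound in (ii) passes to the limit operator whenever the solutions converge $\rho$-almost surely. That operator may be discontinuous, as it is for the Allen--Cahn equation.

\section{Proof of Theorem~\ref{thm:universal}}

Most species in our system are spatially constant and serve to generate slowly varying control signals. Four further species respond to these signals. One measures a linear functional of $a$, one exponentiates it, one adds up the exponentials, and one relaxes towards the sum. Repeating this with better and better sums produces $G(a)$.

Let $\cB_{\mathbb C}$ be the open ball of radius $2$ in the complexification of $L^2(\Omega)$. We estimate all errors on $\cB_{\mathbb C}$, so that Cauchy's inequality will give the Lipschitz bound on $\cB$.

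\medskip\noindent{\bf Step 1. Measurements of the source.}

For $s=(s_0,\dots,s_n)\in\R^{n+1}$, put
\[
V_s(x)=s_0+\sum_{i=1}^ns_ix_i^2,\qquad \psi(x)=\prod_{i=1}^nx_i^2 .
\]
Fix a rational $s_*>0$ such that $\|V_s\|_\infty\le\frac12$ for $|s|\le s_*$. For these $s$, define
\[
v^s:=(1+V_s-\Delta)^{-1}a,\qquad \ell_s(a):=\frac1{|\Omega|}\int_\Omega\psi v^s\,dx .
\]
Since $H^2\subset L^\infty$, the map $s\mapsto v^s$ is $C^1$ into $L^\infty$, with bounds uniform in $a\in\cB_{\mathbb C}$. Fix an integer $C_0\ge2$ such that $\|\psi v^s\|_\infty\le C_0-1$ for all these $s$ and $a$.

\begin{lemma}\label{lem:dense}
For every $\delta\in(0,s_*]$, the functionals $\ell_s$ with $s\in\Q^{n+1}$ and $|s|<\delta$ span a dense subspace of the dual of $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Suppose that they all vanish at $a$. By continuity, $\ell_s(a)=0$ for all real $|s|<\delta$.

The Neumann eigenvalues of $-\partial_x^2+tx^2$ on $(0,\pi)$ are simple, so the eigenpairs are real analytic in $t$. At $t=0$, the derivative of the eigenvalue belonging to $\cos kx$ is $\pi^2/3$ for $k=0$ and $\pi^2/3+1/(2k^2)$ for $k\ge1$. These numbers are distinct. Also $\int_0^\pi x^2\cos kx\,dx\ne0$ for every $k$.

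Now separate variables in $-\Delta+\sum_is_ix_i^2$. The difference of any two eigenvalue branches is an analytic function of $(s_1,\dots,s_n)$ that is not identically zero. The same is true of the inner product of $\psi$ with each product eigenfunction. Choose a small $(s_1,\dots,s_n)$ outside the countably many zero sets. The eigenvalues $\tilde\mu_k$ are then simple, and the eigenfunctions $\tilde\phi_k$ satisfy $\langle\psi,\tilde\phi_k\rangle\ne0$. The meromorphic function
\[
s_0\longmapsto\sum_k\frac{\langle\psi,\tilde\phi_k\rangle\langle a,\tilde\phi_k\rangle}{1+s_0+\tilde\mu_k}
\]
vanishes on an interval. Hence all its residues vanish, and $a=0$.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $G$ be computable and Lipschitz. There are polynomials $g_j$ in finitely many coefficients $\langle a,\phi_i\rangle$ that are uniformly bounded and uniformly Lipschitz on $\cB$, and that converge to $G$ uniformly on compact subsets of $\cB$. Moreover, an algorithm produces from $j$ a finite sum
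\[
G_j(a)=\sum_\alpha b_\alpha\exp L_\alpha(a)\qquad\text{with}\qquad\sup_{\cB_{\mathbb C}}|G_j-g_j|\le1/j .
\]
Here $b_\alpha\in\Q$, and each $L_\alpha$ is a finite rational combination of functionals $\ell_s$ with $s$ rational and $|s|<s_*/j$.
\end{lemma}

\begin{proof}
Restrict $G$ to $\operatorname{span}\{\phi_1,\dots,\phi_j\}\simeq\R^j$ and multiply by $\min\{1,(2-|\xi|)_+\}$. The result is bounded and Lipschitz uniformly in $j$. Convolve it with the normalized kernel $(1-|\xi|^2/9)_+^l$. This preserves both bounds and gives a polynomial on the unit ball. The error tends to zero at a computable rate as $l\to\infty$, and the coefficients are computable. Taking $l$ large and rounding the coefficients, we compute a rational polynomial $g_j$ within $1/j$ of $G$ on the unit ball of $\R^j$, with both bounds increased by at most $1$. The projections onto the first $j$ modes converge uniformly on compact sets, so $g_j\to G$ as claimed.

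The function representing $\ell_s$ is $|\Omega|^{-1}(1+V_s-\Delta)^{-1}\psi$. For rational $s$ it is computable in $L^2$ from the Neumann series. By Lemma~\ref{lem:dense}, an exhaustive search therefore finds admissible combinations $L_i$ within any prescribed distance of $\langle\cdot,\phi_i\rangle$. In $g_j$, replace each $\langle a,\phi_i\rangle$ by $(e^{hL_i(a)}-1)/h$ with a small rational $h>0$, and expand. The tolerances that make the total error at most $1/j$ on $\cB_{\mathbb C}$ are computable from the coefficients of $g_j$.
\end{proof}

\medskip\noindent{\bf Step 2. Control signals from a polynomial equation.}

A function of natural numbers is \emph{elementary} if it can be computed in a time bounded by a tower of exponentials of fixed height. We use the following theorem of Mazzanti \cite{Maz}; see also \cite{Mar}. Every elementary function is obtained by composition from constants, projections, and
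\begin{equation}\label{eq:basis}
b+b',\qquad (b-b')_+,\qquad \lfloor b/b'\rfloor,\qquad 2^b,
\end{equation}
where $\lfloor b/0\rfloor:=0$. We call a rational-valued function elementary if it equals $(b-b')/(1+b'')$ with $b,b',b''$ elementary.

Let $\cT$ be the smallest $\Q$-algebra of functions of $(\theta,p)\in[0,\infty)\times\N$ that contains $1$, $\theta$ and $p$ and has the following two properties. If $f\in\cT$, then $1/(1+f^2)\in\cT$. If in addition $f(0,\cdot)=0$, then $e^f$, $\sin f$, $\cos f$, $\arctan f$ and $\log(1+f^2)$ belong to $\cT$.

In particular, $\cT$ contains $E_0=\theta$ and $E_{k+1}=e^{E_k}-1$. Call a function \emph{moderate} if there is a $k$ such that, for each $p$, its modulus is at most $E_k(\theta)$ for all large $\theta$. Induction over the definition, with the chain rule, gives two facts.
\begin{enumerate}
\item[(T1)] Every $f\in\cT$ is moderate, and $f(0,p)\in\Q$.
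\item[(T2)] Every finite subset of $\cT$ is contained in a finite tuple $y$ of elements of $\cT$ such that $\partial_\theta y=P(y)$, where $P$ is a polynomial map with rational coefficients independent of $p$.
\end{enumerate}
In (T2), $p$ itself is a component of $y$, with derivative zero.

\begin{lemma}\label{lem:signals}
Let $b:\N^2\to\Q$ be elementary. Let $\chi$ be continuous, piecewise linear with rational nodes and values, and supported in $[\frac14,\frac34]$. Then there is $f\in\cT$ such that
\[
\bigl|f(\theta,p)-b(\lfloor\theta\rfloor,p)\,\chi(\theta-\lfloor\theta\rfloor)\bigr|\le C_pe^{-\theta}\qquad\text{for all }\theta\ge0,\ p\in\N .
\]
\end{lemma}

\begin{proof}
For $\Theta\subset[0,\infty)$, let $\cR(\Theta)$ consist of the functions $g$ on $\Theta\times\N$ with the following property: for every $k$ there is $f\in\cT$ such that, for each $p$, $|f-g|\le1/E_k$ for all large $\theta\in\Theta$. Such functions are moderate. A function that can be approximated in this sense by elements of $\cR(\Theta)$ again belongs to $\cR(\Theta)$.

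Replacing $f$ by $fE_l^2/(1+E_l^2)$ with $l$ large, we may always assume $f(0,\cdot)=0$. The operations defining $\cT$ have moderate derivatives at moderate arguments. Hence $\cR(\Theta)$ is closed under all of them, with no condition at $\theta=0$. In particular it contains $\pi=4\arctan1$ and $\log2$.

Let $g\in\cR(\Theta)$. We have
\[
\Bigl|\frac{E_l^2g}{1+E_l^2g^2}-\frac1g\Bigr|\le\frac1{E_l^2|g|^3},\qquad
\Bigl|\frac2\pi g\arctan(E_lg)-|g|\Bigr|\le\frac1{E_l}.
\]
The first inequality shows that $1/g\in\cR(\Theta)$ whenever $1/g$ is moderate. The second then shows that $|g|\in\cR(\Theta)$, so $\cR(\Theta)$ is closed under maxima and minima. If $1/\sin\pi g$ is moderate, then also
\[
\lfloor g\rfloor=g-\tfrac12+\tfrac1\pi\arctan(\cot\pi g)\in\cR(\Theta).
\]

Take $\Theta=\{\theta:|\sin\pi\theta|\ge\frac12\}$. Then $\lfloor\theta\rfloor\in\cR(\Theta)$. The $\N$-valued elements of $\cR(\Theta)$ are closed under the operations \eqref{eq:basis}. For division, use
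\[
\lfloor g/g'\rfloor=\min\{g',1\}\Bigl\lfloor\frac{g+1/2}{\max\{g',1\}}\Bigr\rfloor ,
\]
where the last fraction is at distance at least $1/(2\max\{g',1\})$ from the integers. By Mazzanti's theorem, the function $g=b(\lfloor\theta\rfloor,p)\chi(\theta-\lfloor\theta\rfloor)$ therefore belongs to $\cR(\Theta)$.

Finally, $\chi_1=\min\{1,8(|\sin\pi\theta|-\frac12)_+\}$ belongs to $\cR([0,\infty))$, vanishes outside $\Theta$, and equals $1$ on the support of $g$. Choose $f_1\in\cT$ eventually within $1/E_1$ of $g$ on $\Theta$. Since $f_1$ is moderate, we can choose $f_2\in\cT$ such that eventually $|f_1(f_2-\chi_1)|\le1/E_1$. Then $f=f_1f_2$ has the required property.
\end{proof}

\medskip\noindent{\bf Step 3. Definition of the system.}

An \emph{instruction} is a pair $(\sigma,c)\in\Q^{n+1}\times\Q^6$. Fix a standard numbering of the Turing machines that print a stream of instructions. Let $(\sigma^\nu,c^\nu)$ be the instruction that machine $p$ finishes printing at its $\nu$-th step, or zero if there is none. Its entries are elementary functions of $(\nu,p)$, since only $\nu$ steps have to be simulated.

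Choose $\chi$ and $\chi_0$ as in Lemma~\ref{lem:signals}, with $\chi\ge0$, $\int\chi=1$, $0\le\chi_0\le1$, and $\chi_0=1$ on the support of $\chi$. Define the ideal signals
\[
\sigma(\theta)=\sigma^\nu\chi_0(\theta-\nu),\qquad c(\theta)=c^\nu\chi(\theta-\nu),\qquad\nu\le\theta<\nu+1 .
\]
The lemma gives $s\in\cT^{n+1}$ and $f\in\cT^6$ such that
\begin{equation}\label{eq:signals}
|s-\sigma|+|f-c|\le C_pe^{-\theta}.
\end{equation}

Take a tuple $y$ as in (T2) that contains $s$ and $f$. Choose $k\ge1$ such that $E_k$ eventually bounds $y$ and $\partial_\theta y$, and put $\omega=1/(1+E_k^2)$. Append $E_0,\dots,E_k$ and $\omega$ to $y$. The enlarged tuple still solves an equation $\partial_\theta y=P(y)$ as in (T2). Let $P_\omega$ and $P_s$ be the components of $P$ corresponding to $\omega$ and $s$.

We now shrink the variables and slow down time by setting
\[
Y=\omega y,\qquad \frac{d\theta}{dt}=\eta:=\omega^{1+\deg P},\qquad\theta(0)=0 .
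\]
Since $\eta$ is a continuous function of $\theta$ with values in $(0,1]$, the function $\theta(t)$ is global and increases to infinity. We have
\begin{equation}\label{eq:controller}
Y_t=\eta\bigl(P_\omega(y)y+\omega P(y)\bigr),\qquad\omega_t=\eta P_\omega(y),\qquad s_t=\eta P_s(y).
\end{equation}
After substituting $y=Y/\omega$, the right-hand sides are polynomials in $(Y,\omega)$ with rational coefficients, and so is $\eta f$. The initial values are rational by (T1). We add a Laplacian to each equation in \eqref{eq:controller}. This does not change the solution, because the initial values are constant in space. By the choice of $k$,
\begin{equation}\label{eq:slow}
(Y,\omega)\to0,\qquad\eta\le C_pe^{-2\theta},\qquad|s_t|\le C_pe^{-\theta}.
\end{equation}

The remaining species $v$ and $z=(z_1,z_2,z_3)$ start from zero and solve
\begin{equation}\label{eq:plant}
\begin{aligned}
\partial_tv&=\Delta v-(1+V_s)v+a,\\
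\partial_tz_1&=\Delta z_1+\eta\,(f_1\psi vz_1+f_2-f_3z_1),\\
\partial_tz_2&=\Delta z_2+\eta\,(f_4z_1-f_3z_2),\\
\partial_tz_3&=\Delta z_3+\eta\,(f_5z_2-f_6z_3).
\end{aligned}
\end{equation}
With $u=(v,z_3,z_1,z_2,Y,\omega,s)$, this is a system of the form \eqref{eq:source}. The polynomial $Q$ does not depend on $p$, which enters only through $u_0\in\Q^m$.

The equation for $v$ is linear, and the equations for $z$ are linear once $v$ is known. The solution is therefore global for all $a\in\cB_{\mathbb C}$, and it is bounded on finite time intervals uniformly in $a$. The Picard iterates for $z$ are polynomials in $a$ and converge uniformly. Hence $a\mapsto u(t)\in L^\infty$ is holomorphic.

\medskip\noindent{\bf Step 4. Averaging.}

Let $|c|_1=\sum_i|c_i|$ and
\[
A(\theta):=\exp\Bigl(C_0\int_0^\theta|c|_1\,d\theta'\Bigr).
\]
We compare $z$ with the ordinary differential equation $d\zeta/d\theta=\Phi(\theta,\zeta)$, where
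\begin{equation}\label{eq:ideal}
\Phi(\theta,\zeta)=\bigl(c_1\ell_\sigma(a)\zeta_1+c_2-c_3\zeta_1,\ \ c_4\zeta_1-c_3\zeta_2,\ \ c_5\zeta_2-c_6\zeta_3\bigr).
\end{equation}
In the maximum norm, $\Phi(\theta,\cdot)$ has Lipschitz constant at most $C_0|c(\theta)|_1$. For the rest of this section, constants may depend on $p$, but not on time or on $a\in\cB_{\mathbb C}$.

\begin{lemma}\label{lem:average}
Suppose that $|\sigma^\nu|\le s_*$, $\sigma^\nu\to0$, and $A(\theta)\le1+\theta$. Then
\[
\|v-v^\sigma\|_\infty+\|z-\bar z\|_\infty\le Ce^{-\theta},\qquad\|z\|_\infty\le CA(\theta),\qquad
\Bigl|\frac{d\bar z}{d\theta}-\Phi(\theta,\bar z)\Bigr|\le Ce^{-\theta/2}.
\]
\end{lemma}

\begin{proof}
Choose $t_0$ such that $|s|\le s_*$ and $\eta\le\frac14$ for $t\ge t_0$. It suffices to treat such $t$. Since $\theta(t)-\theta(t')\le(t-t')/4$ for $t_0\le t'\le t$,
\begin{equation}\label{eq:conv}
e^{-(t-t_0)/2}+\int_{t_0}^te^{-(t-t')/2}e^{-\theta(t')}\,dt'\le Ce^{-\theta(t)}.
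\end{equation}

The difference $w=v-v^s$ solves
\[
w_t=\Delta w-(1+V_s)w-s_t\cdot\partial_sv^s,\qquad 1+V_s\ge\tfrac12 .
\]
The maximum principle, applied to the real and imaginary parts, together with \eqref{eq:slow} and \eqref{eq:conv}, gives $\|w\|_\infty\le Ce^{-\theta}$. By \eqref{eq:signals}, the same bound holds for $v-v^\sigma$. In particular, $\|\psi v\|_\infty\le C_0$ for large $t$.

The heat semigroup is a contraction on $L^\infty$. Gronwall's inequality, with $\eta\,dt=d\theta$, therefore gives
\[
1+\|z\|_\infty\le C\exp\Bigl(C_0\int_0^\theta|f|_1\,d\theta'\Bigr)\le CA(\theta).
\]
The assumption on $A$ implies $|c|+|f|\le C(1+\theta)$. Thus the reaction terms for $z$ are bounded by $C\eta(1+\theta)^2\le Ce^{-\theta}$. On functions of mean zero, $e^{t\Delta}$ has $L^\infty$ operator norm at most $Ce^{-t}$. Duhamel's formula and \eqref{eq:conv} give $\|z-\bar z\|_\infty\le Ce^{-\theta}$.

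Finally, take spatial means in the equations for $z$ and divide by $\eta$. Replacing $f$, $v$ and $z$ by $c$, $v^\sigma$ and $\bar z$ gives $\Phi(\theta,\bar z)$, with an error of at most $C(1+\theta)^2e^{-\theta}$.
\end{proof}

\medskip\noindent{\bf Final step. The program.}

Given $G$, we describe a machine $p$ that works in stages $j=1,2,\dots$. In stage $j$ it computes $G_j=\sum_\alpha b_\alpha e^{L_\alpha}$ from Lemma~\ref{lem:sums} and prepares the following list of instructions. Entries that are not mentioned are zero.
\begin{enumerate}
\item[(a)] One instruction with $c_3=M_j$.
\item[(b)] One instruction with $c_2=\gamma_j$.
\item[(c)] For each $\alpha$: an instruction $(\sigma,\,c_1=q)$ for each term $q\ell_\sigma$ of $L_\alpha$; then an instruction with $c_4=b_\alpha$; then the instructions $(\sigma,\,c_1=-q)$ for the same terms.
\item[(d)] One instruction with $c_5=1/\gamma_j$ and $c_6=1$.
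\end{enumerate}

Consider their effect in \eqref{eq:ideal}. Part (a) multiplies $\zeta_1$ and $\zeta_2$ by $e^{-M_j}$. Suppose that both are then exactly zero. Part (b) sets $\zeta_1=\gamma_j$. Each round of (c) multiplies $\zeta_1$ by $e^{L_\alpha(a)}$, adds $b_\alpha\zeta_1$ to $\zeta_2$, and restores $\zeta_1$. Thus (c) ends with $\zeta_2=\gamma_jG_j(a)$. Part (d) replaces $\zeta_3$ by $e^{-1}\zeta_3+(1-e^{-1})G_j(a)$. Steps at which nothing is printed have no effect.

The machine chooses the parameters in the following order. It first takes a rational $\gamma_j>0$ with
\[
\gamma_j\exp\Bigl(C_0\sum_{\rm(c)}|c|_1\Bigr)<1/j .
\]
This keeps $|\zeta_1|$ and $|\zeta_2|$ below $1/j$ in the run just described. Let $A_j^*=\exp(C_0\sum|c|_1)$, with the sum taken over (b)--(d). Let $A_{j-1}$ be the value of $A$ after the preceding stages, with $A_0=1$. The machine takes a positive integer $M_j$ such that
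\begin{equation}\label{eq:reset}
e^{-M_j}A_{j-1}A_j^*<1/j .
\end{equation}
This determines $A_j=A_{j-1}e^{C_0M_j}A_j^*$. The machine then waits, so that (a) is printed at a step $\nu_j\ge\max\{j,A_j\}$, and prints the rest of the list afterwards. All these choices are effective, and the hypotheses of Lemma~\ref{lem:average} hold.

On $[\nu_j,\nu_{j+1}]$, let $\zeta$ solve $d\zeta/d\theta=\Phi(\theta,\zeta)$ with $\zeta(\nu_j)=\bar z(\nu_j)$. By Lemma~\ref{lem:average} and Gronwall's inequality,
\[
|\bar z-\zeta|\le CA_je^{-\nu_j/2}\le C\nu_je^{-\nu_j/2}\le C/j .
\]
After (a), $|\zeta_1|+|\zeta_2|\le Ce^{-M_j}A_{j-1}$. By \eqref{eq:reset}, replacing these two values by zero changes $\zeta$ by at most $C/j$ during the rest of the stage. Hence $|\bar z_1|+|\bar z_2|\le C/j$ on $[\nu_j+1,\nu_{j+1}]$. The same bound holds during the next instruction (a), which only decreases $|\zeta_1|$ and $|\zeta_2|$. For the third component we obtain
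\[
\bar z_3(\theta)=\beta(\theta)\bar z_3(\nu_j)+(1-\beta(\theta))g_j(a)+O(1/j),\qquad\nu_j\le\theta\le\nu_{j+1},
\]
where $\beta(\theta)\in[e^{-1},1]$ is independent of $a$ and $\beta(\nu_{j+1})=e^{-1}$. Iterating from $\bar z_3(\nu_1)=O(1)$, and using $\sum_{i\le j}e^{i-j}/i\le C/j$, we find
\begin{equation}\label{eq:output}
\bar z_3(\theta)=\sum_{i\le j}\beta_i(\theta)g_i(a)+O(1/j)\qquad\text{uniformly on }\cB_{\mathbb C}.
\end{equation}
The weights are independent of $a$ and satisfy
\[
0\le\beta_i\le e^{i-j+1},\qquad 1-e^{1-j}\le\sum_{i\le j}\beta_i\le1 .
\]

It follows from \eqref{eq:output} and Lemmas~\ref{lem:sums} and~\ref{lem:average} that $z_3\to G(a)$ uniformly on compact subsets of $\cB$. Also $v\to v^0=(1-\Delta)^{-1}a$, and all other species tend to zero. This proves \eqref{eq:limit}.

For \eqref{eq:stable}, subtract $\sum_i\beta_ig_i(a)$ from the component $z_3$ of $u(t)$, taking the sum to be empty before the first stage. The remainder is holomorphic on $\cB_{\mathbb C}$ and bounded uniformly in $t$. By Cauchy's inequality it is Lipschitz on $\cB$ uniformly in $t$. The subtracted sum is uniformly bounded and uniformly Lipschitz on $\cB$ by Lemma~\ref{lem:sums}. This completes the proof. \qed

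\section{Proof of Theorem~\ref{thm:curse}}

\noindent{\bf Step 1. Hard strings.}

Let $k$ range over the numbers $4^{ni}$ with $i\ge3$, and let $M\ge e^{k/8}$ be an integer. Fix an efficient universal Turing machine. Call a string in $\{0,1\}^M$ \emph{simple} if it is printed by a program of fewer than $M/10$ bits, in a time bounded by a tower of twos of height $k$.

There are fewer than $2^{M/10+1}$ simple strings, and they can be listed from $k$ and $M$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements. Since $2^{M/10+1}e^{-M/8}<1$, some string differs from every simple string in more than $M/4$ places. Let $b^{k,M}$ be the lexicographically first one. It is computable from $k$ and $M$.

\medskip\noindent{\bf Step 2. Hard functionals.}

For (i), choose greedily a set $\mathcal W_k\subset\{-1,1\}^k$ whose elements differ pairwise in at least $k/4$ places. The same volume bound gives $M_k:=|\mathcal W_k|\ge e^{k/8}$. Index the bits of $b^{k,M_k}$ as $b_w$, $w\in\mathcal W_k$, and put
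\[
\epsilon_k=c_*k^{-r/n},\qquad a^w=6\epsilon_kk^{-1/2}\sum_{l=1}^kw_l\phi_{k+l}.
\]
For a small rational $c_*>0$, all $a^w$ lie in $\cK_r$. Two such points with the same $k$ are at least $6\epsilon_k$ apart. Points with different $k$ are orthogonal, and $\|a^w\|=6\epsilon_k$. Hence the balls $B(a^w,2\epsilon_k)$ are pairwise disjoint. Define
\[
G(a)=\sum_k\sum_{w\in\mathcal W_k}b_w\,\epsilon_k\Bigl(1-\frac{\|a-a^w\|^2}{4\epsilon_k^2}\Bigr)_+^2 .
\]
The terms are nonnegative, $1$-Lipschitz and disjointly supported, so $G$ is $1$-Lipschitz. It is computable by Step 1. Let $\rho^w$ be the Dirac mass at $a^w$.

For (ii), take $\mathcal W_k=\{-1,1\}^k$ and $M_k=2^k$, and index the bits in the same way. Let $w_k(a)$ be the vector of signs of $\langle a,\phi_j\rangle$, $k<j\le2k$, and set
\[
\Psi_k(a)=\min_{k<j\le2k}|\langle a,\phi_j\rangle|,\qquad G(a)=\sum_k\frac1k\,b_{w_k(a)}\Psi_k(a).
\]
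Since $\Psi_k$ vanishes where a sign changes, $b_{w_k}\Psi_k$ is well defined and $1$-Lipschitz. Thus $G$ is again computable and $1$-Lipschitz. Let $\rho^w$ be $\rho_r$ conditioned on $w_k(a)=w$, and put
\[
\epsilon_k=\frac1k\int\Psi_k\,d\rho_r\asymp k^{-r-2}.
\]
Under $\rho_r$, the signs in a block are uniformly distributed and independent of the moduli and of the other blocks.

In both cases, therefore,
\begin{equation}\label{eq:bits}
\int G\,d\rho^w=B_k+\epsilon_kb_w\qquad(w\in\mathcal W_k),
\end{equation}
where $B_k\in[0,1]$ does not depend on $w$. Let $u_0$ be the initial state that Theorem~\ref{thm:universal} assigns to $G$.

\medskip\noindent{\bf Step 3. The lower bounds.}

Given a small $\epsilon$, take the largest $k$ with $\epsilon_k\ge100\epsilon$. Then $k\ge c\epsilon^{-n/r}$ in case (i), and $k\ge c\epsilon^{-1/(r+2)}$ in case (ii). Suppose that a neural operator $\Gamma$ of size $Z\le e^{k/25}$ has error at most $\epsilon$. Let $g_\Gamma(a)$ be the spatial mean of its second output component. Since $|\Omega|\ge1$, in both cases
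\begin{equation}\label{eq:mean}
\frac1{M_k}\sum_{w\in\mathcal W_k}\Bigl|\int(g_\Gamma-G)\,d\rho^w\Bigr|\le\frac{\epsilon_k}{100}.
\end{equation}

The network has at most $Z$ layers, each with Lipschitz constant at most $Z2^Z$ on $L^2$. Rounding its parameters to $l$ binary places therefore changes its output on $\cB$ by at most $2^{CZ^2-l}$. Hence there is a network $\Gamma'$, described by at most $CZ(Z^2+k)$ bits, with $|g_{\Gamma'}-g_\Gamma|\le\epsilon_k/100$ on $\cB$.

The numbers $\int g_{\Gamma'}\,d\rho^w$ can be computed to accuracy $\epsilon_k/100$ in a time elementary in $Z+k$. Indeed, $\Gamma'$ is $2^{CZ^2}$-Lipschitz, so we may truncate the series for $a$ and discretize its coefficients. For the resulting trigonometric polynomials, every channel is Lipschitz in $x$ with an elementary bound, so the spatial integrals can be computed by quadrature.

Compare each computed number with a dyadic threshold within $\epsilon_k/4$ of $B_k+\epsilon_k/2$. The threshold requires $O(\log k)$ bits. By \eqref{eq:bits}, \eqref{eq:mean} and Markov's inequality, the comparison returns $b_w$ for all but a fraction $12/100$ of the indices $w$.

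The resulting string is printed by a program of at most $Ce^{3k/25}$ bits, in a time bounded by a tower of fixed height in $k$. Since $3/25<1/8$, it is simple when $k$ is large. This contradicts the choice of $b^{k,M_k}$. Hence $Z>e^{k/25}$, which proves both lower bounds.

\medskip\noindent{\bf Final step. The upper bound.}

We use a standard fact about pointwise networks. A Lipschitz function of a fixed number of variables on a box can be approximated uniformly within $\delta$ by a ReLU network of size polynomial in $1/\delta$, the size of the box and the Lipschitz norm. This follows from piecewise linear interpolation; see \cite{HLXZ}. The next lemma holds on every domain considered in Section 2.

\begin{lemma}\label{lem:table}
Let $z_1,\dots,z_M$ and $w_1,\dots,w_M$ be vector-valued functions in fixed bounded subsets of $H^1(\Omega)$, and let $\delta\in(0,1)$. There is a neural operator of size at most $C(M/\delta)^C$ with the following property. If the input $U$ satisfies $\min_i\|U-z_i\|\le\delta$, then the output is within $\delta$ of the convex hull of $\{w_i:\|U-z_i\|\le7\delta\}$.
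\end{lemma}

\begin{proof}
Extend and mollify $z_i$ and $w_i$, and apply the fact above. This gives pointwise networks $\tilde z_i(x)$ and $\tilde w_i(x)$ within $\delta/2$ of them in $L^2$, whose sizes and suprema are polynomial in $1/\delta$.

The first layer computes the projection $\tilde U$ of $U$ onto the first $N\asymp\delta^{-n}$ modes, where $N$ is so large that projection moves each $z_i$ by at most $\delta$. Then $\|\tilde U-U\|\le2\delta$ and $\min_i\|\tilde U-\tilde z_i\|\le3\delta$. By the heat kernel bound, $\|\tilde U\|_\infty\le C(1+\mu_N)^{n/4}$. Approximate squaring followed by a spatial mean therefore gives numbers $D_i$ within $\delta^2$ of $\|\tilde U-\tilde z_i\|^2$, at polynomial cost.

ReLU layers compute exactly the quantities
\[
t_i=\min\Bigl\{1,\Bigl(3-\frac{D_i}{5\delta^2}\Bigr)_+\Bigr\},\qquad
\alpha_i=\min\Bigl\{1,\sum_{l\le i}t_l\Bigr\}-\min\Bigl\{1,\sum_{l<i}t_l\Bigr\}.
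\]
Some $t_i$ equals $1$, so the $\alpha_i$ are nonnegative and sum to $1$. If $\alpha_i>0$, then $D_i<15\delta^2$. In that case $\|\tilde U-\tilde z_i\|\le4\delta$, and so $\|U-z_i\|\le7\delta$. Approximate multiplication produces $\sum_i\alpha_i\tilde w_i$ within $\delta/2$.
\end{proof}

The ball $\cK_r$ has a $\delta$-net $\{z_i\}\subset\cK_r$ with at most $\exp(C\delta^{-n/r})$ points \cite{BS}. Apply the lemma with $w_i=\Gamma_\infty^+(z_i)$. Since $\Gamma_\infty^+$ is Lipschitz, the error is at most $C\delta$. Taking $\delta=\epsilon/C$ completes the proof of Theorem~\ref{thm:curse}. \qed

\medskip

Step 3 uses only two properties of the architecture: a model can be rounded to polynomially many bits, and the rounded model can be evaluated and integrated in elementary time. The same initial states therefore give the same lower bounds for every architecture with these properties, including ReLU Fourier neural operators with the same bound on the weights.

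There is also a curse of data complexity when $u_0$ is unknown. Suppose that a deterministic method queries $\Gamma_\infty^+$ at fewer than $M_k$ inputs, with $M_k$ and $\epsilon_k$ as in case (i). When run on $G=0$, it misses one of the balls $B(a^w,2\epsilon_k)$. It then cannot distinguish $G=0$ from the single bump supported in that ball, and its error is at least $\epsilon_k/2$ for one of the two. Thus $\exp(c\epsilon^{-n/r})$ samples are necessary, even if $Q$ is known and $G$ is known to be $1$-Lipschitz.

\section{Proof of Theorem~\ref{thm:initial}}

We follow the equation for a time of order $\log(\Lambda/\epsilon)$. By then only polynomially many states can be distinguished at the required accuracy, and their futures can be stored in the network.

\medskip\noindent{\bf Step 1. Approximation up to a logarithmic time.}

\begin{lemma}\label{lem:emulate}
For $\tau\ge1$ and $\delta\in(0,1)$, there is a neural operator of size at most $C(e^\tau/\delta)^C$ that approximates $S(\tau)$ within $\delta$, uniformly on $\cX$.
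\end{lemma}

\begin{proof}
Let $P(t)=e^{t(D\Delta-J)}$, and let $P_N(t)$ be its truncation to $N$ modes. Take $h\in(0,1)$ with $\tau/h\in\N$. By the spectral theorem and \eqref{eq:H1}, a solution $u$ in $\cX$ satisfies
\[
\|P(t+h')-P(t)\|_{L^2\to L^2}+\|u(t+h')-u(t)\|\le C\bigl(h/\min\{t,1\}\bigr)^{1/2},\qquad0\le h'\le h .
\]
Duhamel's formula therefore gives, for $h\le kh\le\tau$,
\[
u(kh)=P(kh)u_0+h\sum_{0\le i<k}P((k-i)h)F(\cdot,u(ih))+O(\tau h^{1/2}).
\]
For $N\asymp h^{-n}$ and $t\ge h$, we have $\|P(t)-P_N(t)\|_{L^2\to L^2}\le e^{-c/h}$. So the same formula holds with $P_N$ in place of $P$.

As in \cite{FOW}, let $F_{\rm net}$ be a pointwise network that clips $u$ to $[-U_0,U_0]^m$ and then approximates $F$ within $h^{1/2}$. The recursion
\[
u^0=u_0,\qquad u^{k+1}=P_N(h)\bigl(u^k+hF_{\rm net}(\cdot,u^k)\bigr),
\]
run for $\tau/h$ steps, is a neural operator of size polynomial in $\tau/h$. The clipped $F$ is Lipschitz, so the discrete Gronwall inequality bounds the error by $C\tau e^{L_F\tau}h^{1/2}$. Choose $h$ so that this is at most $\delta$.
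\end{proof}

\medskip\noindent{\bf Step 2. Covering the reachable states.}

Put $\kappa=L_F+\max_\ell\lambda_\ell$. If $E\subset\cX$ has $L^2$ diameter at most $d$, then $S(1)E$ lies in an $H^1$ ball of radius $Cd$ by \eqref{eq:smooth}. Since $H^1$ embeds compactly in $L^2$, the set $S(1)E$ is a union of at most $K$ sets of diameter at most $e^{-\kappa-1}d$, with $K$ independent of $E$ and $d$. By induction, for $\tau\in\N$ the set $S(\tau)\cX$ is a union of at most $K^\tau$ sets of diameter at most $\delta/2$, where
\[
\delta:=2\operatorname{diam}(\cX)\,e^{-(\kappa+1)\tau}.
\]

Take $\tau=\lceil\log(C_1\Lambda/\epsilon^2)\rceil$, with $C_1$ a large constant. If $T\le\tau+1$, Lemma~\ref{lem:emulate} already proves the theorem. Assume $T>\tau+1$, and set $\cK=\cX$ in case (ii).

Choose a $\delta/2$-net $\{z_i\}\subset S(\tau)\cK$ with at most $K^\tau$ points, and put $w_i=S(T-\tau)z_i$. By \eqref{eq:H1}, these functions are bounded in $H^1$ independently of $T$. Let $\Gamma$ be the network of Lemma~\ref{lem:emulate} with accuracy $\delta/2$, followed by the network of Lemma~\ref{lem:table}. Its size is at most $Ce^{C\tau}\le C(\Lambda/\epsilon)^C$. For $u_0\in\cK$, the output $\Gamma(u_0)$ is within $\delta$ of the convex hull of
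\begin{equation}\label{eq:hull}
\bigl\{S(T-\tau)z_i:\ \|z_i-S(\tau)u_0\|\le8\delta\bigr\}.
\end{equation}

\medskip\noindent{\bf Final step. Error estimates.}

In case (i), both $z_i$ and $S(\tau)u_0$ lie in $\cK$. The error is therefore at most $(8\Lambda+1)\delta$, which is at most $\epsilon$ for large $C_1$.

In case (ii), let $\gamma=c\epsilon^2/\Lambda$ with a small $c\in(0,1)$, and set $u^\pm(t)=S(t)(u_0\pm\gamma\mathbf1)$. A cooperative system preserves the componentwise order. Each component of $u^+(t)-S(t)u_0$ and of $S(t)u_0-u^-(t)$ is thus a nonnegative supersolution of $w_t=d_\ell\Delta w-\kappa w$. Hence it is at least $\gamma e^{-\kappa t}$.

For $z_i$ as in \eqref{eq:hull}, estimate \eqref{eq:smooth} gives
\[
\|S(1)z_i-S(\tau+1)u_0\|_\infty\le C\delta\le\gamma e^{-\kappa(\tau+1)},
\]
provided that $C_1$ is large in terms of $c$. So $S(1)z_i$ lies between $u^-(\tau+1)$ and $u^+(\tau+1)$. By order preservation, the convex hull of \eqref{eq:hull} lies between $u^-(T)$ and $u^+(T)$, and so does $S(T)u_0$. Since the components of $u^\pm$ are bounded by $U_0+1$,
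\[
\|\Gamma(u_0)-S(T)u_0\|^2\le2\delta^2+C\sum_\ell\int_\Omega\bigl(u^+_\ell(T)-u^-_\ell(T)\bigr)\,dx .
\]
Apply \eqref{eq:shift} to $g(u)=\sum_\ell\int_\Omega(S(T)u)_\ell\,dx$, truncated at $\pm m|\Omega|(U_0+1)$. The mean of the right-hand side is then at most $2\delta^2+C\Lambda\gamma$. This is at most $\epsilon^2$ if $c$ is small and $C_1$ is large. \qed

\section{Conclusion}

The curse of parametric complexity occurs for a fixed polynomial reaction-diffusion system whose solutions are bounded, convergent, and Lipschitz in the source uniformly in time. A finite description of the equation and stability with respect to the input are therefore not enough for efficient approximation. Comparison with Theorem~\ref{thm:initial} indicates the mechanism. Diffusion soon reduces the initial conditions to polynomially many distinguishable states, whereas a source term stays in place and can be measured again and again.

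The system of Theorem~\ref{thm:universal} was built for this purpose. We have not counted its species, its convergence is extremely slow, and we claim no stability with respect to its initial state. Whether standard models such as the Gierer--Meinhardt or Gray--Scott systems suffer from the curse at long times remains open. It would also be useful to determine how quickly the size can grow with the horizon, and to find the optimal exponent in Theorem~\ref{thm:initial}.

\end{document}
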